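# How Much Can a Model Hide from Relearning? A Square-Root Law for Independent Facts

Claude

*Autonomous unpublished manuscript*

## Abstract

A relearning test shows an auditor some of the facts that a model was meant to forget and scores its predictions of the others. How much can a model keep and still pass? We answer this for $n$ forgotten answers that are independent given the retained data, with all answer probabilities bounded below, and for auditors who know the training process and have unlimited computation. A model *holds $k$ nats* if it always raises the probability of the true answers by a factor of at least $e^k$.

One random split detects, with high probability, every model that holds a large multiple of $\sqrt n$ nats. This order is optimal among one-round tests that decide from predictions of polynomial length. With any fixed number $r$ of rounds the threshold is $n^{1/(r+1)}$, even if the auditor chooses the revealed facts adaptively. Above the threshold, and for $k\ll n$, we find the order of the optimal error exponent. Below it, the best worst-case power at level $\alpha$ is a staircase, tending to $\alpha+(1-\alpha)r/m$ when $n^{1/(m+1)}\ll k\ll n^{1/m}$ for a fixed integer $m>r$. The test of Zhang, Sun and Sheng, which counts correct answers on one random split, has threshold $\sqrt{n\ln n}$.

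## 1 Introduction

Zhang, Sun and Sheng (2026) call knowledge *absent* when the model is independent of the forgotten answers given the retained data. They turn the relearning protocol of Deeb and Roger (2024) into a valid test of absence, and they prove that it has power when a short edit restores every forgotten answer. They also show that cryptography can defeat efficient auditors. This leaves open what the protocol itself can see. If the best possible auditor fails, how much might the model still contain?

Two models suggest an answer. The first keeps $k$ of the $n$ forgotten answers. A random evaluation set with far fewer than $n/k$ facts contains none of them. The second keeps a $k$-bit hash of all the answers. The hash identifies a few missing answers, but it should be useless for predicting far more than $k$ of them. When $k\ll\sqrt n$, no size of evaluation set suits both models.

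For independent answers with probabilities bounded below, we prove that this example has the right order. One random split, with order $\sqrt n$ facts left unrevealed, lets an unbounded auditor detect every model above the threshold, however its information is encoded. The proof converts any predictor that learns one fact at a time into an auditor for that split.

Our lower bound covers every rule that decides from predictions of polynomial length. The auditor may inspect the model before choosing which facts to see, and may adapt these choices over several rounds. The two bounds give the threshold, the order of the error exponent and the limiting power for each fixed number of rounds. We also show that counting correct answers, in place of weighting them by confidence, raises the one-split threshold by a factor of order $\sqrt{\ln n}$.

## 2 Held Information

**Setting.** The forget set $F$ has $n$ questions, and the answer $Y(x)$ lies in a set $\mathcal Y$ of size $K\ge2$. We condition on the retained data throughout. We assume that the answers are then independent, with known laws $P_x$ satisfying $P_x(a)\ge e^{-\ell}$ for all $x$ and $a$. The designed facts of Zhang et al. have this form. We write $P=\prod_xP_x$ and $q=1-e^{-\ell}$, so that $P_x(a)\le q$. A model $M$ is any random variable jointly distributed with $Y_F$.

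**Definition 2.1.** Let $Q_M$ be the conditional law of $Y_F$ given $M$. The model *holds $k$ nats* when $Q_M(Y_F)\ge e^kP(Y_F)$ almost surely.

Such a model has hidden information $I(M;Y_F)\ge k$. Mutual information alone cannot guarantee power, because a model may keep everything on a rare event and nothing otherwise. Under Definition 2.1, the likelihood ratio test, which reads $M$ and $Y_F$ together, has power one at level $e^{-k}$. Any failure of a relearning test is therefore a loss caused by the protocol.

**Tests with several rounds.** Put $T_0=\varnothing$. In round $j=1,\dots,r$, an auditor holding $M$ names a set $T_j\supseteq T_{j-1}$ and receives its answers. It then writes a prediction $\pi_j$ about $V_j=F\setminus T_j$. A prediction is any string of at most $n^b$ bits, for a fixed $b\ge2$.

A *test* is a fixed rule that rejects with probability $\varphi(T_1,\pi_1,\dots,T_r,\pi_r,Y_F)$. It has *level* $\alpha\in(0,1)$ when it rejects with probability at most $\alpha$ for every auditor and every absent model. We study the smallest worst-case miss probability,
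$$
\beta_r(n,k)=\inf_{\text{level-}\alpha\text{ tests}}\ \sup_{M\text{ holding }k\text{ nats}}\ \inf_{\text{auditors}}\ \mathbb P(\text{no rejection}).
$$
The auditor may depend on the joint law of $(M,Y_F)$, but the test may not.

**Counts and gains.** In the *count test* of Zhang et al., the auditor answers or refuses each unrevealed question. The p-value is the probability under $P$ of at least the observed number of correct answers.

In the *gain test*, the auditor gives a distribution $\hat P_x$ for each unrevealed question. The statistic is
$$
\mathrm{Gain}=\sum_{x\in V_j}\ln\frac{\hat P_x(Y(x))}{P_x(Y(x))},
$$
which Zhang et al. use to bound hidden information. Under absence $\mathbb Ee^{\mathrm{Gain}}=1$, so $\min(1,e^{-\mathrm{Gain}})$ is a p-value. With $r$ rounds, both tests reject when some p-value is at most $\alpha/r$.

Below, $c$ and $C$ are positive constants depending only on $\ell$ and $b$, and $n$ exceeds such a constant. We write $f\ll g$ for $f/g\to0$, and
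$$
E_m=k\,(k/n)^{1/m}.
$$

## 3 An Audit that Turns Information into Predictions

Let $x_1,\dots,x_n$ be a uniformly random order of $F$. Before step $t$, a *sequential predictor* sees the model and the first $t-1$ facts. It gives a distribution $\hat P_{t,x}$ for every remaining question $x$. Its total gain is
$$
\Gamma=\sum_{t=1}^n\ln\frac{\hat P_{t,x_t}(Y(x_t))}{P_{x_t}(Y(x_t))}.
$$
A model fine-tuned on one fact after another is an example. If $M$ holds $k$ nats, the conditional probabilities of $Q_M$ give $\Gamma\ge k$ by the chain rule.

**Theorem 3.1.** *Let $1\le r\le m$ and $C\le k\le n$. Put $v_m=\lfloor k/(2\ell)\rfloor$ and $v_j=\lceil n(v_m/n)^{j/m}\rceil$ for $0\le j<m$. Split $j$ reveals all but the last $v_j$ questions of the random order. Choose $r$ of the splits $1,\dots,m$ uniformly at random as the rounds. For every model and every sequential predictor, the following hold.*

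*(i) With $\lambda=cE_m/m$, there is an auditor that achieves $\mathrm{Gain}\ge\lambda$ in some round with probability at least*
$$
\frac rm\Big(\mathbb P(\Gamma\ge k)-me^{-\lambda}\Big).
$$

*(ii) With $\lambda=cE_m/(m\ln n)$, there is an auditor that achieves a count p-value at most $e^{-\lambda}$ in some round, with probability at least the same expression.*

*Both auditors evaluate the predictor at most $n$ times per round.*

The last $v_m$ facts contribute at most $k/2$ to $\Gamma$. The predictor therefore earns at least $k/(2m)$ between two consecutive splits. Since the order is random, it cannot tell which of the remaining facts will come next and which will stay unrevealed. The auditor answers each unrevealed question cautiously, following the predictor as it stood at a random earlier step. This recovers a share of order $v_j/v_{j-1}$ of the gain. Full proofs are in Appendix A.

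The theorem covers edits that restore only a few answers. Suppose an edit $\Delta$ from a prefix-free language makes the model answer $s$ forgotten questions correctly and refuse the rest. Mix the edited models with weights proportional to $2^{-|\Delta|}$, using $P_x$ on refused questions. The resulting predictor has $\Gamma\ge s\ln(1/q)-|\Delta|\ln2$, so one split detects it when $s$ is a large multiple of $|\Delta|+\sqrt n$. Theorem 4.1 of Zhang et al. assumes $s=n$, although it needs fewer revealed facts.

## 4 When Every Test Misses

**Theorem 4.1.** *Let $(b+2)\ln n\le k\le n/C$. For each statement below there is a model that holds $k$ nats, has hidden information at most $5k$, can be stored in $n^{O(1)}$ bits and satisfies the statement.*

*(i) Let $1\le r<m\le\ln n$ and $E_{m-1}\le k/C$. Every level-$\alpha$ test with $r$ rounds, run with any auditor, misses the model with probability at least*
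$$
(1-\alpha)\Big(1-\frac rm\Big)e^{-CE_{m-1}}-4e^{-k}.
$$

*(ii) Every level-$\alpha$ test with at most $\ln n$ rounds has power at most $\alpha+4e^{-k}$, for every auditor that always leaves at least $Ck$ facts unrevealed in its last round.*

The model stores a hash of the answers in a random block, and it discards the identity of the block. While many answers in the block are unrevealed, the hash gives almost no advantage under any fixed scoring rule. Once they are all revealed, it says nothing about the remaining answers. An auditor must therefore stop while the block is almost, but not entirely, revealed. We draw the density of the block from $m$ widely separated values, so that each round can aim at only one of them.

Part (ii) applies when a fixed fraction of the forget set is kept for evaluation, as in the language model experiments of Zhang et al. For large $n$, a model can then keep a constant fraction of the entropy of the answers and pass with probability at least $1-\alpha-o(1)$. This limits what a pass means, and it does not affect their rejections.

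## 5 A Hierarchy of Rounds

**Theorem 5.1.** *Fix $\ell,b,r$ and $\alpha$, and let $\ln n\ll k\ll n$.*

*(i) If $k\gg n^{1/(r+1)}$, then*
$$
\beta_r(n,k)=\exp\Big(-\Theta\big((k^{r+1}/n)^{1/r}\big)\Big).
$$

*(ii) If $k=O(n^{1/(r+1)})$, then $\beta_r(n,k)$ stays bounded away from zero.*

*(iii) If $n^{1/(m+1)}\ll k\ll n^{1/m}$ for a fixed integer $m>r$, then*
$$
1-\beta_r(n,k)\longrightarrow\alpha+(1-\alpha)\frac rm.
$$

*The gain test on random nested splits attains the order in (i). It attains the limit in (iii) when its unused level is spent on an independent coin.*

Each additional round lowers the threshold by a power of $n$. Choosing the revealed facts adaptively improves neither the order of the threshold nor the limiting power. With one round and $\alpha=0.05$, the best worst-case power tends to one at $k=n^{0.6}$, to $0.525$ at $k=n^{0.4}$ and to about $0.367$ at $k=n^{0.3}$.

**Corollary 5.2.** *Fix $\ell,b$ and $\alpha$, and let $\ln^3n\le k\le n^{1/4}$. The least $r$ with $\beta_r(n,k)\le(1-\alpha)/4$ is $\Theta(\ln n/\ln k)$.*

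## 6 Why Counting Correct Answers Loses a Logarithm

**Theorem 6.1.** *Fix $\ell$ and $\alpha$. Consider the count test with one uniformly random split, drawn independently of the model and the answers, that leaves a prescribed number $v$ of facts unrevealed.*

*(i) If $\sqrt{n\ln n}\ll k\le n$ and $v=\lfloor k/(2\ell)\rfloor$, then every model holding $k$ nats has an auditor with power $1-o(1)$, uniformly over these models.*

*(ii) If $k\ll\sqrt{n\ln n}$, then for every $v$ there is a model holding $k$ nats against which every auditor has power at most $\alpha+o(1)$.*

A count gives equal weight to all answered questions. A model can exploit this by keeping a hint of strength proportional to $i^{-1/2}$ about the $i$-th answer. Its information is then spread evenly over order $\ln n$ levels of confidence. A gain adds the evidence from these levels, while a count obtains only the order of evidence available in one of them.

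## 7 Related Work

**Assessing unlearning.** Absence, the count test and the gain statistic come from Zhang et al. (2026). Their Corollary 4.2(ii) limits power when the retained data nearly determine the answers, and their Theorem 5.1(iv) limits efficient auditors. Our lower bound holds for uniform answers and unbounded auditors.

**Auditing in one run.** Steinke et al. (2023) audit privacy by guessing many independent secrets from one model. Keinan et al. (2025) characterize the best accuracy of such guesses and propose an adaptive audit. Their examples of a mechanism that publishes one record and a mechanism that publishes a parity are the forerunners of the two models in our introduction. Che et al. (2026) separate memorization from extraction. We are not aware of an earlier tradeoff between held information and rounds.

**Prediction from partial information.** Testing by successive predictions goes back to Yao (1982) and Dawid (1984). The average information in the next revealed coordinate is monotone and sums to the total information. This underlies the area theorem of coding theory (Ashikhmin et al., 2004) and schedules for masked diffusion (Chen et al., 2025; Lavenant and Zanella, 2025; Wainwright, 2026). It already gives an *expected* one-split gain of order $k^2/n$ for the exact posterior, which does not imply power near one. Canonne et al. (2021) bound the expected norm of the mean of a randomly restricted distribution, for a tester that draws many samples. Our tests see one set of answers.

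**Techniques.** Theorem 3.1 adapts online-to-batch conversion (Littlestone, 1989; Helmbold and Warmuth, 1995; Cesa-Bianchi et al., 2004) and selection by exponential weights (Catoni, 2007). Trevisan and Vadhan (2000) use hashes with limited independence against a bounded class of sources, and we use the same device against scoring rules. Random sets of geometrically spaced densities appear in the broadcast lower bound of Alon et al. (1991).

## 8 Conclusion

In the setting of Section 2, a fixed number $r$ of rounds of relearning can reliably expose every model above order $n^{1/(r+1)}$ nats, and no smaller order suffices. An optimal design reveals almost all the facts, shrinks the unrevealed set geometrically and weights predictions by confidence.

## Limitations

We assume independent answers with known probabilities bounded below. Our constants deteriorate exponentially in $\ell$ and give no useful numbers for current benchmarks. The posterior predictor may be intractable, so a pass by a practical auditor does not certify our bounds. The hiding models are constructed, and we do not claim that existing unlearning methods produce them. The lower bounds do not cover tests that read the model and all the answers together. For the count test with $r\ge2$ rounds, our bounds on the threshold differ by a factor $(\ln n)^{r/(r+1)}$.

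## A Proofs

The assumptions give $\ell\ge\ln2$ and $K\le e^\ell$. Norms are Euclidean.

**Stakes and payoffs.** For Theorem 3.1, fix the model, the true answers $y$ and the predictor's randomness. The order remains uniform. A *stake* is a vector $\theta\in[0,\infty)^{\mathcal Y}$ with $\|\theta\|\le1/13$. Its payoff on $x$, with penalty $0\le\kappa\le13$, is
$$
g_\kappa(\theta,x)=\theta(y_x)-\mathbb E_{P_x}\theta-\kappa\|\theta\|^2.
$$
We have $|g_\kappa|\le2\|\theta\|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$
e^{g_{13}}\le1+g_9,\qquad e^{-g_5}\le1-g_9,\qquad e^{-g_1}\le1-g_5.\tag{1}
$$
A *rule* assigns a stake $\theta_t(x)$ to every $x\notin\{x_1,\dots,x_{t-1}\}$, as a function of $x_1,\dots,x_{t-1}$.

**Lemma A.1.** *Let $1\le v<w\le n$, let $I=\{n-w+1,\dots,n-v\}$ and let $V$ contain the last $v$ questions. For finitely many rules $\theta^i$, put $A^i=\sum_{t\in I}g_{13}(\theta^i_t(x_t),x_t)$, and let $\bar A$ be their average. Given the order, draw $\hat\imath$ with probability proportional to $\exp(vA^i/w)$, and draw independent uniform steps $t_x\in I$ for $x\in V$. Then $H=\sum_{x\in V}g_1(\theta^{\hat\imath}_{t_x}(x),x)$ satisfies*
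$$
\mathbb E\exp\Big(\frac vw\bar A-H^+\Big)\le1,\qquad H^+=\max(H,0).
$$

*Proof.* First take one rule, and put $N=w-v$. Let $\mu_t$ be the average of $g_9(\theta_t(x),x)$ over the questions remaining before step $t$. The next question is uniform among them, so the first inequality in (1) bounds the conditional mean of $e^{g_{13}}$ by $e^{\mu_t}$. Hence
$$
\mathbb E\exp\Big(A-\sum_{t\in I}\mu_t\Big)\le1.\tag{2}
$$
Given $x_1,\dots,x_{t-1}$, the set $V$ is a uniform $v$-subset of the remaining questions. By Maclaurin's inequality, the average product over $v$-subsets of nonnegative numbers is at most the $v$-th power of their mean. With the second inequality in (1), this gives for each $t\in I$
$$
\mathbb E\exp\Big(v\mu_t-\sum_{x\in V}g_5(\theta_t(x),x)\Big)\le1.
$$
Put $\bar H=\frac1N\sum_{t\in I}\sum_{x\in V}g_5(\theta_t(x),x)$. Averaging the exponents and using convexity gives $\mathbb E\exp(\frac vN\sum_t\mu_t-\bar H)\le1$. By the third inequality in (1),
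$$
\mathbb E[e^{-H}\mid\text{order}]=\prod_{x\in V}\frac1N\sum_{t\in I}e^{-g_1(\theta_t(x),x)}\le e^{-\bar H}.
$$
Therefore
$$
\mathbb E\exp\Big(\frac vN\sum_{t\in I}\mu_t-H\Big)\le1.\tag{3}
$$
Average the exponents of (2) and (3) with weights $v/w$ and $N/w$. The $\mu_t$ cancel and $NH/w\le H^+$, which proves the claim for one rule.

For $D$ rules, let $H^i$ be the value of $H$ under rule $i$, and put $Z=D^{-1}\sum_i\exp(vA^i/w)$. Then
$$
\mathbb E[Ze^{-H^+}]=\frac1D\sum_i\mathbb E\exp\big(vA^i/w-(H^i)^+\big)\le1.
$$
Convexity gives $Z\ge\exp(v\bar A/w)$. ∎

**Theorem 3.1.** We first turn each prediction into a stake. Put $u=\hat P_{t,x}/P_x$, $\tilde u=(1+u)/2$ and $\psi=\ln\tilde u-\min_a\ln\tilde u(a)$. The entries of $\psi$ lie in $[0,2\ell]$, one of them is zero, and $\ln\tilde u=\psi-\ln\mathbb E_{P_x}e^\psi$.

For $\xi\in[0,1]$, the law $P'\propto P_xe^{\xi\psi}$ gives each answer probability at least $e^{-3\ell}$. Keeping only the pairs that contain a fixed zero of $\psi$,
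$$
\mathrm{Var}_{P'}\psi=\sum_{\{a,a'\}}P'(a)P'(a')\big(\psi(a)-\psi(a')\big)^2\ge e^{-6\ell}\|\psi\|^2.
$$
Taylor's theorem gives $\ln\mathbb E_{P_x}e^\psi\ge\mathbb E_{P_x}\psi+\frac12e^{-6\ell}\|\psi\|^2$. Set $\eta=e^{-6\ell}/26$. Then $\|\eta\psi\|\le2\ell\eta\sqrt K\le1/13$, and
$$
g_{13}(\eta\psi,x)\ge\eta\ln\tilde u(y_x)\ge\tfrac\eta2\ln u(y_x).
$$
Let $\theta_t(x)$ be $\eta\psi$ rounded down to $J=\lceil\log_2n\rceil$ binary places. Rounding lowers the payoff by at most $1/n$. Each term of $\Gamma$ is at most $\ell$, so on the event $\Gamma\ge k$,
$$
\sum_{t\le n-v_m}g_{13}(\theta_t(x_t),x_t)\ge\frac\eta2(k-\ell v_m)-1\ge\frac{\eta k}8.
$$
Stage $j$ consists of the steps $n-v_{j-1}<t\le n-v_j$. Let $A_j$ be its part of this sum. Since $v_m\ge k/(4\ell)$,
$$
\frac{v_j}{v_{j-1}}\ge\frac12\Big(\frac{v_m}n\Big)^{1/m}\ge\frac1{8\ell}\Big(\frac kn\Big)^{1/m}.
$$
On the event $\Gamma\ge k$, some nonempty stage therefore has
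$$
\frac{v_j}{v_{j-1}}A_j\ge\frac{\eta E_m}{64\ell m}.\tag{4}
$$

(i) At split $j$, apply Lemma A.1 to the single rule $\theta$, with $v=v_j$ and $w=v_{j-1}$. The auditor reports $\hat P_x\propto P_x\exp(\theta_{t_x}(x))$, or $P_x$ if the stage is empty. This uses only revealed answers and takes at most $nKJ\le n^2$ bits. Hoeffding's lemma gives $\ln\mathbb E_{P_x}e^\theta\le\mathbb E_{P_x}\theta+\|\theta\|^2/8$, so $\mathrm{Gain}\ge H$.

By Markov's inequality and a union bound, outside an event of probability $me^{-\lambda}$ every nonempty stage has $H^+\ge(v_j/v_{j-1})A_j-\lambda$. For small $c$, the right side of (4) is at least $2\lambda$. Some split thus has $H\ge\lambda$ with probability at least $\mathbb P(\Gamma\ge k)-me^{-\lambda}$. The rounds are chosen independently and include the first such split with probability $r/m$.

(ii) For each answer $a$ and each $1\le i\le J$, define a rule that stakes $2^{-i}$ on $a$ when the $i$-th binary digit of $\theta_t(x)(a)$ is one, and stakes nothing otherwise. These $KJ$ stakes sum to $\theta_t(x)$, and their squared norms sum to at most $\|\theta_t(x)\|^2$. Their average payoff in stage $j$ is therefore at least $A_j/(KJ)$. Apply Lemma A.1 to this family. Since $KJ\le C\ln n$, the argument of (i) gives $H\ge\lambda$ in some round with the stated probability.

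If the selected rule is $(a,i)$, the auditor answers $a$ on the set $S$ of unrevealed questions with nonzero stake, and refuses the others. With $X$ correct answers,
$$
H=2^{-i}\Big(X-\sum_{x\in S}P_x(a)\Big)-4^{-i}|S|.
$$
The exponential Markov inequality with parameter $2^{-i}$, together with Hoeffding's lemma, bounds the count p-value by $e^{-H}$.

In both parts, a round evaluates the predictor once for each step of its stage and once for each unrevealed question. ∎

**Theorem 4.1, construction.** For part (ii), take $m=1$ throughout. Put
$$
\epsilon=e^{-k},\qquad d=\lceil12k/\ln(1/q)\rceil.
$$
Then $12k\le d\le C_1k$ for a constant $C_1\ge1$, and $4d\le n$ when $C$ is large. For $m\ge2$, let $\sigma$ be the smallest integer power of two with $n\sigma^{m-1}\ge4d$. It satisfies $\sigma\le8C_1E_{m-1}/k$, so for large $C$,
$$
\sigma\le\tfrac12,\qquad 8d\sigma\le CE_{m-1}.\tag{5}
$$
A random block of type $i\in\{0,\dots,m-1\}$ contains each question independently with probability $\sigma^i$. It is replaced by $F$ if it has fewer than $d$ elements. A block of type zero is always $F$.

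Let $\Omega$ be a set with $\lceil e^{3k}\rceil$ labels of each type. Let $L$ be the power of two in $[2|\Omega|e^k,4|\Omega|e^k)$, so that $L\le8me^{4k}$. Let $\nu$ be the least even integer at least $n^{b+1}$. The *seed* is independent of the answers and has two independent parts:

- a $\nu$-wise independent family of blocks $B_\omega$, $\omega\in\Omega$, each of the type of its label;
- a $\nu$-wise independent function $h$, with uniform values in $\{1,\dots,L\}$, on pairs of a label and a partial assignment of answers.

Random polynomials of degree below $\nu$ over binary fields of size $2^{O(n\ln n)}$ store both parts in $n^{O(1)}$ bits. Training draws a uniform label $\omega$, computes $z=h(\omega,Y_{B_\omega})$ and discards $\omega$. The model consists of the seed and $z$. We will condition the seed on an event of probability at least one half.

**Theorem 4.1, skipped blocks.** Consider a chain $F=V_0\supseteq V_1\supseteq\dots\supseteq V_{r+1}=\varnothing$. It *skips* $B$ if, for some $j$,
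$$
|B\cap V_j|\ge d\quad\text{and}\quad B\cap V_{j+1}=\varnothing.
$$
In part (ii), every chain that the auditor can produce skips $F$, with $j=r$.

For part (i), put $w_i=4d\sigma^{-i}\le n$. The sizes $|V_1|,\dots,|V_r|$ avoid at least $m-r$ of the intervals
$$
(0,w_0),\ [w_0,w_1),\ \dots,\ [w_{m-2},w_{m-1}).
$$
Suppose they avoid the interval ending at $w_i$, and let $j$ be the last index with $|V_j|\ge w_i$. If $i=0$, then $V_{j+1}$ is empty and the chain skips $F$.

If $i\ge1$, then $|V_{j+1}|<\sigma w_i$ and $|V_j\setminus V_{j+1}|\ge w_i/2$. Before replacement, a block of type $i$ has on average at least $2d$ elements in $V_j\setminus V_{j+1}$. By Chernoff's bound it has at least $d$ of them with probability at least $1-e^{-d/4}\ge1-\epsilon$, and it is then not replaced. Independently, it avoids $V_{j+1}$ with probability at least $(1-\sigma^i)^{\sigma w_i}\ge e^{-8d\sigma}$. For every fixed chain, the expected fraction of labels with skipped blocks is thus at least
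$$
(1-r/m)e^{-8d\sigma}-\epsilon.\tag{6}
$$

**Theorem 4.1, good seeds.** We use a standard moment bound (compare Bellare and Rompel, 1994). If $X_i$ are centered and $\nu$-wise independent, with $|X_i|\le c_i$, then
$$
\mathbb P\Big(\Big|\sum_iX_i\Big|\ge\epsilon\Big)\le\Big(\nu\epsilon^{-2}\sum_ic_i^2\Big)^{\nu/2}.\tag{7}
$$
Indeed, the $\nu$-th moment is the same as under full independence. By convexity it is at most that of $\sum_i\pm c_i$ with independent signs, which is at most the Gaussian moment $(\nu-1)!!\,(\sum_ic_i^2)^{\nu/2}$.

Write $\Lambda_{\omega,z}(y)=L\,\mathbf 1[h(\omega,y_{B_\omega})=z]$. We need two properties of the seed.

(a) For every chain, the fraction of labels with skipped blocks is within $\epsilon$ of its expectation.

(b) For a given $f:\mathcal Y^F\to[0,1]$, and for all $\omega$, $z$, $T$ and $y_T$ with $|B_\omega\setminus T|\ge d$,
$$
\Big|\mathbb E_P\big[(\Lambda_{\omega,z}(Y)-1)f(Y)\mid Y_T=y_T\big]\Big|\le\epsilon.
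$$

For one chain in (a), apply (7) with $\sum_ic_i^2=1/|\Omega|\le e^{-3k}$. For one condition in (b), fix the blocks and expand the expectation over $y_{B_\omega\setminus T}$. The terms are centered, use distinct inputs of $h$, and are bounded by $LP(y_{B_\omega\setminus T})$. Hence $\sum_ic_i^2\le L^2q^d\le64m^2e^{-4k}$. Since $e^{-k}\le n^{-b-2}$, each condition fails with probability at most $2^{-\nu}$.

There are at most $(r+1)^n$ chains, and $2^{O(n)}$ conditions for each $f$. For any fixed family of $2^{O(n^b\ln n)}$ functions, (a) and (b) therefore hold together with probability at least $1-\epsilon/2$. We condition the seed on (a) and on (b) for $f=1$, an event that does not depend on the test. After conditioning, (b) fails for any fixed family of this size with probability at most $\epsilon$.

Property (b), with $f=1$ and $T=\varnothing$, shows that each $z$ has probability at most $2/L$ given the seed. Given also the true answers, the stored value has probability at least $1/|\Omega|$. By Bayes' rule,
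$$
Q_M(Y_F)/P(Y_F)\ge L/(2|\Omega|)\ge e^k.
$$
The model thus holds $k$ nats, and its hidden information is at most $\ln L\le5k$.

**Theorem 4.1, miss probability.** Fix a level-$\alpha$ test and put $T_{r+1}=F$. Consider a record $\rho=(T_1,\pi_1,\dots,\pi_{j-1},T_j)$ and revealed answers $y_{T_j}$. Let $f_\rho(y)$ be the least probability of no rejection that an auditor without a model can reach from this position, when the remaining answers follow $P$.

For the empty record, $f_\rho\ge1-\alpha$ by the level of the test. For $j=r+1$, $f_\rho=1-\varphi$. There are $2^{O(n^b\ln n)}$ records, and the functions $f_\rho$ do not depend on the seed. At a cost of $\epsilon$ in probability, fix a seed that satisfies (b) for all of them. Fix also the auditor's randomness.

Under a reference law $\mathbb P_0$, let $\omega$, $z$ and $Y_F$ be independent, with the first two uniform and $Y_F\sim P$. The true law has density $\Lambda=\Lambda_{\omega,z}(Y_F)$ with respect to $\mathbb P_0$. Let $\mathcal F_j$ be generated by $\omega$, $z$ and the facts revealed through round $j$. It determines the next move $(\pi_j,T_{j+1})$. Under $\mathbb P_0$, the unrevealed answers still follow $P$ given $\mathcal F_j$.

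Let $\rho_j$ be the auditor's record and put $U_j=f_{\rho_j}(Y_F)$. The auditor's next move is among those over which $f_{\rho_j}$ minimizes, so $U_j$ is a nonnegative submartingale under $\mathbb P_0$. Define
$$
\tilde U_0=1-\alpha,\qquad \tilde U_{j+1}=\frac{\tilde U_j\,U_{j+1}}{\mathbb E_0[U_{j+1}\mid\mathcal F_j]},
$$
with $0/0=0$. Induction shows that $0\le\tilde U_j\le U_j$ and that $\tilde U_j$ is a martingale. Both this martingale and the chain $(V_j)$ are functions of $(z,Y_F)$ alone.

For $0\le j\le r$, let $S_j$ be the event that $|B_\omega\cap V_j|\ge d$ and $B_\omega\cap V_{j+1}=\varnothing$. These events are disjoint, $S_j\in\mathcal F_j$, and $\mathbf 1_{S_j}\Lambda$ is $\mathcal F_{j+1}$-measurable. The miss probability satisfies
$$
\begin{aligned}
\mathbb E_0[\Lambda U_{r+1}]
&\ge\sum_j\mathbb E_0[\mathbf 1_{S_j}\Lambda U_{j+1}]\\
&\ge\sum_j\mathbb E_0[\mathbf 1_{S_j}U_{j+1}]-\epsilon\\
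&\ge\mathbb E_0\Big[\tilde U_{r+1}\sum_j\mathbf 1_{S_j}\Big]-\epsilon.
\end{aligned}
$$
The first line uses the submartingale property. The second conditions on $\mathcal F_j$ and applies (b) with $T=T_j$ and $f=f_{\rho_{j+1}}$. The third uses $U_{j+1}\ge\tilde U_{j+1}$ and the martingale property.

Given $(z,Y_F)$, the label $\omega$ is uniform under $\mathbb P_0$. The last expectation is therefore at least $(1-\alpha)s$, where $s$ is the least fraction of labels skipped by a chain that the auditor can produce. In part (ii), $s=1$. In part (i), property (a), (5) and (6) give $s\ge(1-r/m)e^{-CE_{m-1}}-2\epsilon$. Including the cost of fixing the seed, the total error is at most $4\epsilon$. ∎

**Theorem 5.1.** For fixed $m\ge2$ we have $E_{m-1}=o(k)$, so Theorem 4.1(i) applies. Taking $m=r+1$ gives
$$
\beta_r(n,k)\ge(1-o(1))\frac{1-\alpha}{r+1}e^{-CE_r}.
$$
This proves (ii), where $E_r$ is bounded, and the lower bound in (i), where $E_r\to\infty$. For the upper bound in (i), use Theorem 3.1(i) with $m=r$ and the posterior predictor. Eventually $\lambda\ge\ln(r/\alpha)$, so $\beta_r(n,k)\le re^{-cE_r/r}$.

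In (iii), $E_{m-1}\to0$ and $E_m\to\infty$. Theorem 4.1(i) gives $\beta_r(n,k)\ge(1-\alpha)(1-r/m)-o(1)$. Conversely, put $\lambda=cE_m/m$. Reject when some gain reaches $\lambda$, and otherwise reject with probability $\alpha-re^{-\lambda}$. This test has level $\alpha$. By Theorem 3.1(i), its miss probability is at most
$$
(1-\alpha+re^{-\lambda})(1-r/m+re^{-\lambda}),
$$
which has the same limit. ∎

**Corollary 5.2.** With $r=m=\lceil2\ln n/\ln k\rceil$ we have $E_m\ge\sqrt k$. Since $k\ge\ln^3n$, the $\lambda$ of Theorem 3.1(i) satisfies $\lambda-\ln m\to\infty$, and the miss probability tends to zero.

With $m=\lfloor\ln n/(2\ln k)\rfloor\ge2$ we have $k^m\le\sqrt n$, so $E_{m-1}\le1/k$. Theorem 4.1(i) gives $\beta_r(n,k)\ge(1-\alpha)/2-o(1)$ for every $r\le m/2$. ∎

**Theorem 6.1.** Part (i) is Theorem 3.1(ii) with $r=m=1$, where $\lambda=ck^2/(n\ln n)\to\infty$.

For (ii) we may assume $k\ge\sqrt n$, since a model that holds more nats also holds fewer. If $v\ge Ck$, apply Theorem 4.1(ii). Suppose $v<Ck$, identify $F$ with $\{1,\dots,n\}$, and put
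$$
c_1=e^{-3\ell/2}/8,\qquad \tau=\frac{3k}{c_1\ln n},\qquad \delta_i=\min\big(\tfrac12,\sqrt{\tau/i}\big).
$$
Independently for each $i$, the model stores a hint $Z_i$. The hint equals $Y(i)$ with probability $\delta_i$ and is otherwise a fresh draw from $P_i$. Given the hints, the answers are independent, with laws $Q_i(a)=(1-\delta_i)P_i(a)+\delta_i\mathbf 1[a=Z_i]$.

We first check the held information. Let $u_i=Q_i(Y(i))/P_i(Y(i))\le e^\ell$. If the hint and the answer are drawn independently, $u_i$ has mean one and variance $(K-1)\delta_i^2$. On $[0,e^\ell]$ we have $\sqrt u\le1+(u-1)/2-c_1(u-1)^2$. A change of measure gives $\mathbb Eu_i^{-1/2}\le e^{-c_1\delta_i^2}$ under the true law.

For large $n$ we have $4\tau\le\sqrt n$, so $\sum_i\delta_i^2\ge\frac13\tau\ln n=k/c_1$. Markov's inequality gives $\mathbb P(\sum_i\ln u_i<k)\le e^{-k/2}$. On this event, let the model store a flag and all the answers in place of the hints. Its posterior ratio is then at least $q^{-n}\ge e^k$. Off this event, the change only raises the posterior probability of the true answers. The modified model holds $k$ nats, and the modification changes power by at most $e^{-k/2}$. It suffices to bound the power against the unmodified hints.

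Condition on the hints, the split, the revealed answers and the auditor's randomness. Let $V$ be the unrevealed set and $S\subseteq V$ the set of answered questions, which we may assume nonempty. The test rejects when the count reaches a threshold that has probability at most $\alpha$ under $P$.

Under both $P_i$ and $Q_i$, the probability of a correct answer lies in $[e^{-\ell}/2,1-e^{-\ell}/2]$, and the two values differ by at most $\delta_i$. A sum of $|S|-1$ independent Bernoulli variables with means in this interval takes each value with probability at most $C/\sqrt{|S|}$. This follows from Fourier inversion and the bound $|1-p+pe^{\mathrm i\xi}|\le\exp(-2p(1-p)\sin^2(\xi/2))$. Replacing $P_i$ by $Q_i$ one question at a time bounds the conditional power by
$$
\alpha+\frac C{\sqrt{|S|}}\sum_{i\in S}\delta_i.\tag{8}
$$
Put $W=\max_i|V\cap\{1,\dots,i\}|/i$. The $j$-th smallest element of $V$ is at least $j/W$, so
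$$
\sum_{i\in S}\delta_i\le\sum_{j\le|S|}\sqrt{\tau W/j}\le2\sqrt{\tau W|S|}.
$$
By exchangeability, the ratios defining $W$ form a reverse martingale with mean $v/n$. Doob's inequality gives $\mathbb P(\tau W\ge\xi)\le\tau v/(n\xi)$ for every $\xi>0$. Since $\tau v/n=O(k^2/(n\ln n))\to0$, we have $\tau W\to0$ in probability. The variable $W$ depends only on the split, so (8) bounds the power of every auditor by $\alpha+o(1)$. ∎
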